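# PRICE-BASED DECISIONS FOR MATROID-CONSTRAINED RESTLESS BANDITS: EXPLICIT STRUCTURAL ERROR IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent regret bound for binary-state restless bandits under a matroid constraint has the form $T\epsilon_{\mathrm{struct}}+O(\log T)$. It leaves $\epsilon_{\mathrm{struct}}$ unquantified, assumes transition-row coverage, and uses exponential computation. We remove these three limitations when transition probabilities have a known lower bound $\eta>0$. Let $G$ be the optimal long-run gain over leaving all $N$ arms passive. For every matroid, a polynomial-time learner has regret at most $TG/2+\mathrm{poly}(N,1/\eta,1/G)$ if passive transitions are nonnegatively correlated. The factor two is the exact worst-case gap of the Whittle relaxation. Without the correlation condition, the linear term is at most $2TG/3$. For laminar matroids, and for graphs excluding a fixed minor, it can be reduced to $\varepsilon NT$ for every fixed $\varepsilon>0$. For general graphic matroids this is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A standard optimistic phase also gives our learners $O(\log T)$ asymptotic regret.

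## 1 INTRODUCTION

In a restless multi-armed bandit (RMAB), a controller repeatedly chooses which of several Markov chains to activate, and every chain moves whether or not it is chosen. Matroid constraints express budgets, nested quotas and acyclicity requirements on this choice. The joint state space is exponential in the number of arms, so a practical learner must rely on an approximate policy. Its regret then has a structural part, caused by that policy, and a statistical part, caused by unknown transitions.

Anonymous (2027, Theorem A.4) bounds the regret for binary arms by $T\epsilon_{\mathrm{struct}}+O(\log T)$. Here $\epsilon_{\mathrm{struct}}$ is a Bellman error of a *frozen policy*, which looks one step ahead of the discounted Whittle policy. The theorem assumes regular Whittle indices, positive decision margins, stable ties, bounded span, and sufficient visits by the learner to every transition row. The algorithm evaluates exact joint-state values. No upper bound on $\epsilon_{\mathrm{struct}}$ is given, and we show that it can consume the entire benefit of activating arms.

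We obtain an explicit structural error in polynomial time, using only an independence oracle. Our policy scans the arms and quotes each a price reflecting the capacity it would take from the others. The difficulty is that an arm's past decisions influence both its current state and its current price. We control this feedback through the scan order. Arms that tend to stay in their preferred state when served keep their seniority, so their prices cannot rise during service. The remaining arms come last, so they cannot influence their own prices.

We then ask when the structural error per arm can be made arbitrarily small. We show that a number of sampled scenarios independent of $N$ suffices for planning. This gives approximation schemes for uniform and laminar matroids, and a hardness reduction excludes them for graphic and linear matroids. These are the four families considered by Anonymous (2027).

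Our assumption concerns the model alone, and the generators used in that paper all produce positive transition probabilities. It does not follow from that paper's hypotheses. On a particular instance, $\epsilon_{\mathrm{struct}}$ may also be smaller than our coefficient. We therefore append a standard optimistic phase, so that our guarantee implies the earlier asymptotic bound on every model we cover.

## 2 Related Work

**Online learning.** Logarithmic regret is known for finite Markov decision processes (MDPs) (Jaksch et al., 2010), including optimal constants (Ok et al., 2018; Boone, 2025). Applied to an RMAB, these methods plan on the joint state space. Factored methods have polynomial regret bounds but require a planning oracle (Xu & Tewari, 2020). Index-based learners treat cardinality budgets and compare with a Lagrangian benchmark or the Whittle policy (Wang et al., 2023; Akbarzadeh & Mahajan, 2024). Our estimation and optimism arguments are standard.

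**Approximate RMAB planning.** The relaxation of Whittle (1988) underlies large-population guarantees for budget constraints (Weber & Weiss, 1990; Wu et al., 2026). The closest constant-factor results are those of Guha et al. (2010), who obtain factor two for monotone bandits under a cardinality budget, and Papadigenopoulos & Caramanis (2021), who obtain $1-1/e$ under a matroid when a played arm is blocked for a fixed time. We know of no earlier constant factor for general action-dependent binary arms under arbitrary matroids.

**Prices and sampling.** Our prices and Lemma 4.1 come from the matroid prophet inequality of Kleinberg & Weinberg (2012), in the ex-ante form of Lee & Singla (2018). Randomized thinning to a target acceptance probability follows Alaei (2014). Avadhanula et al. (2023) study online selection of elements that later expire. Scenario trees and common random numbers were used for planning by Kearns et al. (2002) and Ng & Jordan (2000). A related contrast between restricted laminar instances and graphic matroids is known for one-pass Bayesian selection (Anari et al., 2019; DeHaan & Pashkovich, 2024).

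The new steps here are the scan order and its analysis, the $N$-independent scenario tree, and the hardness reduction.

## 3 Problem Setting

### 3.1 Binary Arms under a Matroid Constraint

Arm $i\in\{1,\dots,N\}$ has states and actions in $\{0,1\}$, a reward $R_i(s,a)\in[0,1]$, and a kernel $P_i(s'\mid s,a)$. A *row* is a triple $(i,s,a)$. Rewards add across arms, and transitions are conditionally independent. The active set $A_t$ must belong to the family $\mathcal I$ of independent sets of a matroid with rank function $r$ and closure $\mathrm{cl}$. We delete loops, which no policy can affect.

Throughout, $P$ is *$\eta$-positive*: $P_i(s'\mid s,a)\ge\eta>0$ for all arguments. Put $L:=1/(2\eta)\ge1$. Let $\|P-\widehat P\|$ be the largest difference between corresponding transition probabilities. Define
$$\kappa:=\max_{i,s}\left(1-\frac{P_i(s\mid s,0)}{P_i(s\mid 1-s,0)}\right)_+\in[0,1).$$
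Thus $\kappa=0$ exactly when $P_i(1\mid1,0)\ge P_i(1\mid0,0)$ for every arm. This condition does not restrict active transitions.

### 3.2 Online Learning and Regret

Let $V_n(\mathbf s)$ be the optimal expected reward over $n$ rounds, and let $g^\star:=\lim_n V_n(\mathbf s)/n$. Let $g^0$ be the long-run reward of the all-passive policy, and put $G:=g^\star-g^0\in[0,N]$.

The learner knows the rewards and $\eta$, observes all states, and has an independence oracle. It knows neither $P$ nor $T$. As in Anonymous (2027), its regret is
$$\mathcal R_T:=\mathbb E V_T(\mathbf s_0)-\mathbb E\sum_{t<T}R(\mathbf s_t,A_t).$$
A learner is *polynomial-time* if it plays $T$ rounds in time polynomial in $N$, $T$ and the input length. Unless stated otherwise, $O(\cdot)$ hides absolute constants.

### 3.3 Activation Values and the Whittle Relaxation

Define
$$d_i:=\frac{R_i(1,0)-R_i(0,0)}{P_i(0\mid1,0)+P_i(1\mid0,0)},$$
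$$w_i(s):=R_i(s,1)-R_i(s,0)+d_i\,[P_i(1\mid s,1)-P_i(1\mid s,0)].$$
If $g_i^0$ is the passive long-run reward of arm $i$, then
$$R_i(s,a)=g_i^0+a\,w_i(s)+d_i\,[s-P_i(1\mid s,a)].$$
The last term telescopes in expectation, and $|d_i|\le L$. Hence every policy satisfies
$$\mathbb E\sum_{t<n}R(\mathbf s_t,A_t)=ng^0+\mathbb E\sum_{t<n}\sum_{i\in A_t}w_i(s_{i,t})+O(NL).\tag{1}$$

The Whittle relaxation chooses a stationary state-action distribution $y_i$ for each arm. It requires the vector $x$ with $x_i:=\sum_sy_i(s,1)$ to lie in the independence polytope, and has value
$$\Phi:=\max_y\sum_{i,s}y_i(s,1)\,w_i(s).$$
The marginals of an optimal stationary policy are feasible, so $\Phi\ge G$.

Fix an optimal solution. Let $\omega_i:=\sum_sy_i(s,1)w_i(s)/x_i$, with $\omega_i=0$ if $x_i=0$. We have $\omega_i\ge0$, since otherwise making arm $i$ passive would improve the solution. Let $I$ be a random independent set with $\Pr(i\in I)=x_i$. The solution and such a distribution, supported on at most $N+1$ sets, are computable in polynomial time from the oracle (Grötschel et al., 1988).

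For a price $\lambda\ge0$, let $u_i(\lambda)$ be the optimal long-run average of $a\,(w_i(s)-\lambda)$ for arm $i$ alone, with $u_i(\infty)=0$. This function is nonincreasing, and
$$u_i(\lambda)\ge x_i(\omega_i-\lambda)_+.\tag{2}$$

## 4 Price-Based Matroid Decision

The planner receives an $\eta$-positive model $\widehat P$. All quantities in Sections 4.1 and 4.2 are computed from that model.

### 4.1 Residual Value and Prices

Let $I^z:=\{j\in I:\omega_j>z\}$. For $S\in\mathcal I$, define
$$\Psi(S):=\mathbb E\int_0^\infty\big[r(S\cup I^z)-|S|\big]\,dz,\qquad c_i(S):=\mathbb E\int_0^\infty\mathbb 1\{i\in\mathrm{cl}(S\cup I^z)\}\,dz.$$
Then $\Psi\ge0$ and $\Psi(\emptyset)=\Phi$. The integrands are step functions, so both quantities are computable in polynomial time.

**Lemma 4.1 (Balanced prices).**

(i) *The price $c_i(S)$ is nondecreasing in $S$. It is finite exactly when $i\notin\mathrm{cl}(S)$, and then equals $\Psi(S)-\Psi(S\cup\{i\})$.*

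(ii) *For $\vartheta\in(0,1]$, we have $\sum_{i\notin S}u_i(\vartheta c_i(S))\ge(1-\vartheta)\Psi(S)$.*

*Proof.* Closure is monotone, and $I^z$ is empty for large $z$. Adding $i$ raises the rank of a set exactly when $i$ is outside its closure. These facts give (i).

For (ii), extend $S$ greedily by elements of $I$ in decreasing order of $\omega$, and call the added set $J$. Then $|J\cap I^z|=r(S\cup I^z)-|S|$, so $\mathbb E\sum_{i\in J}\omega_i=\Psi(S)$. Adding the elements of $J$ one at a time and using (i) gives
$$\sum_{i\in J}c_i(S)\le\Psi(S)-\Psi(S\cup J)\le\Psi(S).$$
By (2) and $J\subseteq I\setminus S$, the sum in (ii) is at least $\mathbb E\sum_{i\in J}(\omega_i-\vartheta c_i(S))\ge(1-\vartheta)\Psi(S)$. □

### 4.2 Reservation and Ordered Scan

Set $\theta:=1/(2+\kappa-\eta)$. For each arm, choose a preferred state $\sigma_i\in\arg\max_sw_i(s)$ and put $W_i:=w_i(\sigma_i)$. Define
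$$\alpha_i:=\widehat P_i(\sigma_i\mid1-\sigma_i,0),\qquad\beta_i:=\widehat P_i(\sigma_i\mid\sigma_i,1),\qquad\rho_i:=\widehat P_i(\sigma_i\mid\sigma_i,0).$$
An arm activated exactly in state $\sigma_i$ is active with frequency $\phi_i:=\alpha_i/(1+\alpha_i-\beta_i)\ge\eta$.

**Reservation.** Start from $S^0=\emptyset$ and scan the arms once, adding $i$ whenever $\theta c_i(S^0)\le u_i(0)$. Each reserved arm thereafter follows a stationary policy attaining $u_i(0)$. Call an unreserved arm *persistent* if $\beta_i\ge\alpha_i$, and *depleting* otherwise.

**Scan.** In round $t$, start from $S=S^0$ and examine the unreserved arms in this order:

1. persistent arms active in round $t-1$, in the order in which they were then added;
2. the other persistent arms, by index;
3. the depleting arms, by index.

At its turn, arm $i$ is quoted the price $\lambda_{i,t}:=\theta c_i(S)$. A persistent arm is added to $S$ if $s_{i,t}=\sigma_i$ and $\lambda_{i,t}<W_i$.

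Under the same two conditions, a depleting arm is added with probability $\min\{1,\phi_i/m_{i,t}\}$, where $\phi_i/0:=\infty$. The forecast $m_{i,t}$ starts at $m_{i,0}=\mathbb 1\{s_{i,0}=\sigma_i\}$ and evolves by
$$\begin{aligned}f_{i,t}&:=\min\{\phi_i,m_{i,t}\}\,\mathbb 1\{\lambda_{i,t}<W_i\},\\ m_{i,t+1}&:=\alpha_i(1-m_{i,t})+\rho_i(m_{i,t}-f_{i,t})+\beta_if_{i,t}.\end{aligned}\tag{3}$$
This update uses the arm's prices but not its observed states.

Let $S_t$ be the final set. The policy activates its unreserved members and those reserved arms whose own policies choose activation. Only arms with finite prices are added, so $A_t\subseteq S_t\in\mathcal I$.

### 4.3 Estimation and Exploration

Algorithm 1 alternates estimation with planning. From round $4^N$ onward, exact planning takes time polynomial in the number of rounds played.

> **Algorithm 1** Learning with an Approximate Planner
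>
> **Require:** rewards, $\eta$, matroid, planner
>
> **for** $j=1,2,\dots$, interrupting when round $4^N$ is reached, **do**
>
> 1. For $4^j$ rounds, choose uniformly among $\emptyset,\{1\},\dots,\{N\}$.
> 2. Form the empirical model $\widehat P$ from these rounds. Use $1/2$ for unseen rows and clip all entries to $[\eta,1-\eta]$.
> 3. Follow the planner's policy for $\widehat P$ for $8^j$ rounds.
>
> **end for**
>
> From round $4^N$ onward, run the optimistic episodes of Appendix A.3.

## 5 Structural Error under General Matroids

### 5.1 Limits of the Frozen Policy and the Relaxation

**Proposition 5.1.** *For every matroid of positive rank and every discount $\gamma\in(0,1)$, there is a $1/4$-positive model with $\kappa=0$ in which the frozen policy has $\epsilon_{\mathrm{struct}}\ge G>0$.*

*Proof.* Let $P_i(1\mid s,a)=1/4+a/2$ and $R_i(s,a)=(s+c(1-a))/2$, where $\gamma/2<c<1/2$. An activation changes discounted value by $(\gamma/2-c)/2<0$. The Whittle policy and the frozen policy are therefore always passive. However, $w_i=(1/2-c)/2>0$, so $G>0$. By Anonymous (2027, equation 13), the frozen policy's regret is at most $T\epsilon_{\mathrm{struct}}$. Divide by $T$ and let $T\to\infty$. □

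**Proposition 5.2.** *Among positive models with $\kappa=0$ and a rank-one matroid, $\inf G/\Phi\le1/2$.*

*Proof.* Let $R_i(s,a)=sa$. An active arm in state 1 stays there with probability $1-\zeta$. Every other row leads to state 1 with probability $\alpha=\zeta/(N-1)$. Then $g^0=0$ and $\phi_i=1/N$, so $\Phi=1$.

Under an optimal policy in stationarity, a reward requires either that the previously rewarded arm stays in state 1, or that another arm is in state 1. Hence
$$G\le(1-\zeta)G+\big(1-(1-\zeta)G\big)N\alpha.$$
This gives $G\le N/(N-1+(1-\zeta)N)$, which tends to $1/2$ as $N\to\infty$ and $\zeta\to0$. □

### 5.2 Planning and Regret Guarantees

**Theorem 5.3 (Price-based planning).** *Let $P$ and $\widehat P$ be $\eta$-positive with $\|P-\widehat P\|\le\delta$. From any initial state, the policy built from $\widehat P$ has expected $n$-round reward under $P$ at least*
$$n\left(g^0+\frac{G}{2+\kappa-\eta}\right)-O\big(NL^2(1+n\delta)\big),$$
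*where $g^0$, $G$ and $\kappa$ refer to $P$. If $\widehat P=P$, then $G$ may be replaced by $\Phi$.*

*Proof sketch.* The prices of the arms in $S_t$ sum to $\theta(\Phi-\Psi(S_t))$. The scan order ensures that the arms' surplus over these prices covers $\theta\Psi(S_t)$ on average. The complete proof is in Appendix A.2. □

With Proposition 5.2, this shows that the worst-case ratio $\Phi/G$ over all matroids and positive models with $\kappa=0$ is exactly two.

**Theorem 5.4 (Regret without coverage).** *Algorithm 1 with the price-based planner is polynomial-time. For every matroid and every $\eta$-positive model, it satisfies both of the following bounds.*

(a) *For all $T\ge1$ and all $\varepsilon\ge0$ with $G+\varepsilon>0$,*
$$\mathcal R_T\le T\left(\frac{1+\kappa}{2+\kappa}\,G+\varepsilon\right)+\frac{\mathrm{poly}(N,1/\eta)}{(G+\varepsilon)^2}.$$

(b) *$\mathcal R_T=O(\log T)$, with an instance-dependent constant.*

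The proof is in Appendix A.3. When $G>0$, taking $\varepsilon=0$ gives structural error $G/2$ for $\kappa=0$ and less than $2G/3$ in general, with a learning term independent of $T$. Part (a) is the main result. Part (b) is the standard optimistic guarantee, and its constant may be exponential in $N$.

## 6 Sampled Continuations and Vanishing Structural Error

### 6.1 Laminar Matroids and Excluded Minors

**Theorem 6.1.** *Fix $\eta$, $\varepsilon\in(0,1)$ and $\ell\ge4$. Suppose the matroid is given either by laminar capacity constraints or as the graphic matroid of a multigraph with no $K_\ell$ minor. There is a polynomial-time learner such that, for every $\eta$-positive model and all $T$,*
$$\mathcal R_T\le\varepsilon NT+\mathrm{poly}(N,1/\eta,1/\varepsilon).$$
*It also satisfies Theorem 5.4(b). The degree of its running time depends on $\eta$ and $\varepsilon$.*

*Proof sketch.* One sampled continuation value fluctuates on the scale $L\sqrt N$. An average of $M$ samples therefore has error $O(LN/\sqrt M)$ uniformly over all state-action pairs, of which there are at most $4^N$. A scenario tree of size independent of $N$ suffices. It is optimized by dynamic programming or graph separators. See Appendix A.4. □

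### 6.2 General Graphic Matroids

**Theorem 6.2.** *There are constants $\varepsilon_0,\eta_0>0$ with the following property. Suppose that, for some $c<1$, a polynomial-time learner satisfies*
$$\mathcal R_T\le\varepsilon_0NT+\mathrm{poly}(N)\,T^c$$
*for all graphic matroids and all $\eta_0$-positive models with $\kappa=0$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if the learner is given $P$ and the graph.*

The proof is in Appendix A.5. Graphic matroids are linear, so the result covers linear matroids too. Every proper minor-closed class of graphs excludes some $K_\ell$, which yields a dichotomy.

**Corollary 6.3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A minor-closed class of graphs admits polynomial-time learners with regret $\varepsilon NT+\mathrm{poly}(N)$, for all fixed $\eta$ and $\varepsilon$, if and only if it omits some graph.*

## 7 Conclusion

For positive binary RMABs, structural error can be bounded explicitly in polynomial time under every matroid, without coverage, index regularity or margin assumptions. It can be made arbitrarily small per arm for laminar matroids and proper minor-closed graph classes. The factor two is tight against the Whittle relaxation, but we do not show that it is the best polynomial-time factor against the true optimum. We also leave open whether the dependence on $\kappa$ is necessary. The polynomial bounds are not optimized, and we report no experiments.

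## REFERENCES

N. Akbarzadeh and A. Mahajan. On learning Whittle index policy for restless bandits with scalable regret. *IEEE Trans. Control Netw. Syst.*, 2024.

S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.*, 2014.

P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 2000.

N. Alon, P. Seymour, and R. Thomas. A separator theorem for graphs with an excluded minor and its applications. *STOC*, 1990.

N. Anari, R. Niazadeh, A. Saberi, and A. Shameli. Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection. *EC*, 2019.

Anonymous. Continuation-aware decisions for matroid-constrained restless bandits. Submitted to *ICLR*, 2027.

V. Avadhanula, A. Celli, R. Colini-Baldeschi, S. Leonardi, and M. Russo. Fully dynamic online selection through online contention resolution schemes. *AAAI*, 2023.

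V. Boone. Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064, 2025.

I. DeHaan and K. Pashkovich. Matroid Bayesian online selection. *SAGT*, 2024.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

S. Guha, K. Munagala, and P. Shi. Approximation algorithms for restless bandit problems. *J. ACM*, 2010.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

R. Kleinberg and S. M. Weinberg. Matroid prophet inequalities. *STOC*, 2012.

E. Lee and S. Singla. Optimal online contention resolution schemes via ex-ante prophet inequalities. *ESA*, 2018.

R. Lipton and R. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 1980.

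A. Ng and M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*, 2000.

J. Ok, A. Proutiere, and D. Tranos. Exploration in structured reinforcement learning. *NeurIPS*, 2018.

O. Papadigenopoulos and C. Caramanis. Recurrent submodular welfare and matroid blocking semi-bandits. *NeurIPS*, 2021.

M. Puterman. *Markov Decision Processes*. Wiley, 1994.

K. Wang, L. Xu, A. Taneja, and M. Tambe. Optimistic Whittle index policy: Online learning for restless bandits. *AAAI*, 2023.

R. Weber and G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.*, 1990.

P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.*, 1988.

T. Wu, M. Zurek, W. Wang, and Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.

Z. Xu and A. Tewari. Reinforcement learning in factored MDPs: Oracle-efficient algorithms and tighter regret bounds for the non-episodic setting. *NeurIPS*, 2020.

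## APPENDICES

## A COMPLETE PROOFS

### A.1 Value Estimates

**Lemma A.1.** *The following hold for $\eta$-positive models.*

(i) *Flipping one state coordinate changes $V_n$ by at most $L$.*

(ii) *$|V_n(\mathbf s)-ng^\star|\le NL$.*

(iii) *Changing each arm's next-state probability by at most $\delta_i$ changes the expectation of $V_n$ at the next state by at most $L\sum_i\delta_i$.*

(iv) *$|w_i|\le L$. As functions of the model, $G$ is $2NL$-Lipschitz, and $w_i$ and $\kappa$ are $O(L^2)$-Lipschitz.*

*Proof.* For a fixed action, flipping $s_i$ changes the reward by at most 1. It changes only arm $i$'s transition probability, by at most $1-2\eta$. Since $1+(1-2\eta)L=L$, induction gives (i).

The sequence $\min_{\mathbf s}V_n$ is superadditive, $\max_{\mathbf s}V_n$ is subadditive, and they differ by at most $NL$. Fekete's lemma shows that $g^\star$ exists and that $ng^\star$ lies between them. This proves (ii). Changing one arm at a time gives (iii).

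By (iii) and induction, a model perturbation of size $\delta$ changes $V_n$ by at most $nNL\delta$. Thus $g^\star$ is $NL$-Lipschitz. The same argument with $\emptyset$ as the only action applies to $g^0$. Finally, $|w_i|\le1+(1-2\eta)L=L$, and the denominators defining $d_i$ and $\kappa$ are at least $\eta$. □

### A.2 Analysis of the Price-Based Policy

Until the last step of this subsection, all planner quantities refer to $\widehat P$, while expectations are taken under $P$. Fix an unreserved arm, drop its index, and put $\chi:=(\alpha-\rho)_+$. The definition of $\kappa$ gives $\chi\le\kappa\alpha$.

**Lemma A.2 (Value at high prices).** *If $\lambda>u(0)$, then*
$$u\big((1+\kappa)\lambda\big)\le(1-\chi)\,\phi\,(W-\lambda)_+.$$

*Proof.* We first show that $u(\mu)\le\phi(W-\mu)_+$ for every $\mu>u(0)$. This is clear if $\mu\ge W$. Otherwise, let $v=W-\mu$ and $h(s)=v\,\mathbb 1\{s=\sigma\}/(1+\alpha-\beta)$. Put
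$$D(s,a):=a\,(w(s)-\mu)+\sum_{s'}\widehat P(s'\mid s,a)h(s')-h(s).$$
Under $\widehat P$, the stationary mean of $D$ for any stationary policy equals its gain at price $\mu$. Direct calculation gives
$$D(\sigma,1)=D(1-\sigma,0)=\phi v>0,\qquad D(\sigma,0)\le0.$$
The always-active policy has gain at most $u(0)-\mu<0$, which forces $D(1-\sigma,1)<0$. Thus $D\le\phi v$ everywhere, and $u(\mu)\le\phi v$.

The lemma is trivial if $\lambda\ge W$, so assume $\lambda<W$. Since $\lambda>u(0)\ge\phi W$,
$$\frac{\lambda}{W-\lambda}\ge\frac{\phi}{1-\phi}=\frac{\alpha}{1-\beta}\ge\alpha.$$
Therefore $\kappa\lambda\ge\chi(W-\lambda)$. Apply the first part with $\mu=(1+\kappa)\lambda$. □

The next lemma handles the feedback between states and prices. Let $a_t$ be the arm's action and let $v_t:=(W-\lambda_t)_+\in[0,L]$.

**Lemma A.3 (Surplus under the scan order).** *Every unreserved arm satisfies*
$$\sum_{t<n}\mathbb E\big[(1-a_t)\,u((1+\kappa)\lambda_t)\big]\le(1-\eta)\sum_{t<n}\mathbb E[a_tv_t]+O\big(L^2(1+n\delta)\big).$$

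*Proof.* Generate each arm's transitions and coins from its own independent uniform variables. Condition on the initial state and on all the variables of the other arms. Write $X:=\sum_{t<n}\mathbb E[a_tv_t]$ and $Y:=\sum_{t<n}\mathbb Ev_t$. We claim that
$$X\ge(1-\chi)\phi Y-E,\qquad X\ge\eta Y-E,\qquad\text{where }E=O\big(L^2(1+n\delta)\big).\tag{4}$$

*Persistent arms.* The other arms depend on this arm only through its actions. Hence $\lambda_t$ is a function of $a_0,\dots,a_{t-1}$.

If $a_{t-1}=1$, every arm added before it in round $t$ was also added before it in round $t-1$. By Lemma 4.1(i),
$$a_{t-1}=1\quad\Longrightarrow\quad v_t\ge v_{t-1}>0.\tag{5}$$

Let $q_t:=\Pr(s_t=\sigma\mid a_0,\dots,a_{t-1})$. Then $\mathbb E[a_tv_t]=\mathbb E[q_tv_t]$. Since $q_t\ge\eta$ for $t\ge1$, the second inequality in (4) follows. For the first, we show that for $t\ge2$,
$$q_t\ge\alpha(1-\chi)+(\beta-\alpha)a_{t-1}-2\delta.\tag{6}$$

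If $a_{t-1}=1$, then $q_t\ge\beta-\delta$, and (6) holds. Suppose $a_{t-1}=0$, and let $z:=\Pr(s_{t-1}=\sigma\mid a_0,\dots,a_{t-1})$. Then
$$q_t\ge\alpha(1-z)+\rho z-\delta\ge\alpha-\chi z-\delta.$$
This proves (6) if $\chi=0$. If $\chi>0$, there are two cases.

- If $v_{t-1}>0$, inactivity implies $s_{t-1}\ne\sigma$, so $z=0$.
- If $v_{t-1}=0$, inactivity reveals nothing, so $z=q_{t-1}$. By (5), $a_{t-2}=0$. Hence $z\le\max\{\alpha,\rho\}+\delta=\alpha+\delta$.

Both cases give (6). Multiply (6) by $v_t$, and use (5) and $\beta\ge\alpha$:
$$\mathbb E[a_tv_t]\ge\alpha(1-\chi)\mathbb Ev_t+(\beta-\alpha)\mathbb E[a_{t-1}v_{t-1}]-2L\delta.$$
Summing over $2\le t<n$ yields
$$(1+\alpha-\beta)X\ge\alpha(1-\chi)Y-2L(1+n\delta).$$
Since $1+\alpha-\beta\ge1/L$, this proves (4).

*Depleting arms.* Neither the reserved arms nor the arms scanned earlier ever depend on this arm. Under our conditioning, its prices, forecasts and coin probabilities are therefore deterministic.

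By (3), $m_t$ is the probability of state $\sigma$ when these decision rules are applied under $\widehat P$. Let $m_t'$ be the same probability under $P$. Then $m_0'=m_0$ and
$$|m'_{t+1}-m_{t+1}|\le(1-2\eta)|m'_t-m_t|+\delta,$$
so $|m_t'-m_t|\le L\delta$. Whenever $v_t>0$, it follows that
$$\mathbb Ea_t\ge\min\{\phi,m_t\}-L\delta.\tag{7}$$
For $t\ge1$, both $\phi$ and $m_t$ are at least $\eta$. This gives the second inequality in (4).

For the first, it suffices to show $m_t\ge(1-\chi)\phi$ for $t\ge2$. If $\chi>0$, then $\alpha$ is the largest of $\alpha,\beta,\rho$, so $m_{t-1}\le\alpha$. Whether or not $\chi>0$, writing $f=f_{t-1}\in[0,\phi]$ gives
$$m_t=\alpha-(\alpha-\rho)(m_{t-1}-f)-(\alpha-\beta)f\ge\alpha-\chi(\alpha-f)-(\alpha-\beta)f.$$
The last expression is affine in $f$. Its values at $f=0$ and $f=\phi$ are $(1-\chi)\alpha$ and $\phi-\chi(\alpha-\phi)$. Both are at least $(1-\chi)\phi$, because $\alpha-\phi=(\alpha-\beta)\phi\in[0,\phi]$. With (7), this proves (4).

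*Conclusion.* The arm was rejected during reservation, and every later quote uses a set containing $S^0$. Thus $\lambda_t>u(0)$ for all $t$. By Lemma A.2 and (4), the left side of the lemma is at most
$$(1-\chi)\phi\,(Y-X)\le(1-\eta)(1-\chi)\phi Y+E\le(1-\eta)X+2E.$$
Averaging over the conditioning completes the proof. □

**Proof of Theorem 5.3.** Apply Lemma 4.1(ii) to $S_t$ with $\vartheta=(1+\kappa)\theta$, for which $1-\vartheta=(1-\eta)\theta$. Since $\lambda_{i,t}\le\theta c_i(S_t)$ and $u_i$ is nonincreasing,
$$(1-\eta)\theta\,\Psi(S_t)\le\sum_{i\notin S^0}(1-a_{i,t})\,u_i\big((1+\kappa)\lambda_{i,t}\big).$$
Sum over rounds, apply Lemma A.3, and divide by $1-\eta\ge1/2$:
$$\sum_{t<n}\sum_{i\notin S^0}\mathbb E[a_{i,t}v_{i,t}]\ge\theta\sum_{t<n}\mathbb E\Psi(S_t)-O\big(NL^2(1+n\delta)\big).\tag{8}$$

An active unreserved arm has $w_i(s_{i,t})=\lambda_{i,t}+v_{i,t}$.

A reserved arm follows a fixed policy. At time $t$, its state probability is within $(1-2\eta)^t+L\delta$ of its stationary value under $\widehat P$. Its expected sum of $a\,w_i(s)$ is therefore at least $nu_i(0)-O(L^2(1+n\delta))$. Moreover, $u_i(0)$ is at least the price at which it was reserved.

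By Lemma 4.1(i), the reservation prices and the prices of the arms added in round $t$ telescope to $\theta(\Phi-\Psi(S_t))$. Adding (8) gives
$$\mathbb E\sum_{t<n}\sum_{i\in A_t}w_i(s_{i,t})\ge n\theta\Phi-O\big(NL^2(1+n\delta)\big).$$
If $\widehat P=P$, equation (1) finishes the proof. In general, use $\Phi\ge G$ in the model $\widehat P$, and then replace $w_i$, $\theta$ and $G$ by their values under $P$. By Lemma A.1(iv), this costs $O(NL^2n\delta)$. Now apply (1) under $P$. □

### A.3 Regret Analysis

The optimistic phase adapts the method of Jaksch et al. (2010). Consider an episode starting in round $t$. Let $n_e$ count the uses of row $e$ since round $4^N$, and let $\bar p_e$ be its clipped empirical probability of state 1. Form the intervals
$$[\bar p_e-b_e,\bar p_e+b_e]\cap[\eta,1-\eta],\qquad b_e:=\sqrt{2\log t/\max\{1,n_e\}}.$$
Solve the average-reward MDP in which an action specifies an independent set and, for each arm, the upper or lower endpoint of its interval. Play the independent sets selected by an optimal stationary deterministic policy. End the episode after $t$ rounds, or once some row $e$ has been used $\max\{1,n_e\}$ times within it.

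This MDP has $2^N$ states and at most $4^N$ actions. Linear programming solves it in time polynomial in $t$ and the input length.

**Lemma A.4 (Optimistic phase).** *The expected sum of $g^\star-R(\mathbf s_t,A_t)$ over $4^N\le t<T$ is $O(NL\sqrt{T\log T}+N^2L\log T)$. It is also $O(\log T)$, with an instance-dependent constant.*

*Proof.* There are $O(N\log T)$ episodes. By Hoeffding's inequality and a union bound over rows and counts, some interval formed in round $t$ misses its parameter with probability at most $8Nt^{-3}$. Such episodes contribute $O(N^2)$ in total. Consider the remaining episodes.

All transitions of the extended MDP are positive. Its relative finite-horizon values therefore converge to a solution $h$ of the optimality equation (Puterman, 1994, Section 8.5). The induction for Lemma A.1(i) applies, so flipping one coordinate changes $h$ by at most $L$. Randomizing the endpoints independently reproduces $P$, so the extended gain is at least $g^\star$. At every state, the selected action thus satisfies
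$$g^\star-R(\mathbf s,A)\le\mathbb E_P[h(\mathbf s')\mid\mathbf s,A]-h(\mathbf s)+2L\sum_{e\text{ used at }(\mathbf s,A)}b_e.\tag{9}$$
The $h$ terms contribute at most $NL$ per episode in expectation. At the $j$th use of a row, $b_e\le\sqrt{4\log T/j}$. Summing over the $4N$ rows proves the first bound.

For the second bound, let constants depend on the instance. Each episode follows one of finitely many stationary policies, all with positive transition matrices. If that policy has gain $g^\star$, its Poisson equation bounds the episode's expected loss by a constant.

Otherwise, its gain falls short by at least a fixed $\Delta>0$. Averaging (9) over its stationary distribution shows that it uses some row with $b_e\ge\Delta/(2NL)$. That row's count is $O(\log T)$ throughout the episode. In each round after the first, the row is used with conditional probability at least $\eta^N$. There are only $O(\log T)$ uses of rows with such counts. These episodes therefore occupy $O(\log T)$ rounds in expectation. □

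**Lemma A.5 (From planning to learning).** *Let $\underline g\le g^\star$ and $B\ge N$. Suppose that, for every $\eta$-positive $\widehat P$, initial state and $n$, the planner's expected reward is at least $n\underline g-B(1+n\|P-\widehat P\|)$. Then Algorithm 1 satisfies*
$$\mathcal R_T\le T(g^\star-\underline g)+O\big(BN^{3/2}L\,T^{2/3}\big).$$
*It also satisfies $\mathcal R_T=O(\log T)$, with an instance-dependent constant.*

*Proof.* Consider $m=4^j$ exploration rounds and a row with parameter $p$, count $n_e$, and empirical value $\bar p$. In each round after the first, the row is used with conditional probability at least $\pi:=\eta/(N+1)$, given the history through the preceding action.

Hence $n_e\ge(m-1)\pi-|Z|$ for a martingale sum $Z$ with $\mathbb EZ^2\le m$. Also, $Z':=n_e(\bar p-p)$ is a martingale sum with $\mathbb EZ'^2\le m$. Since $|\bar p-p|\le1$,
$$(m-1)\pi\,|\bar p-p|\le|Z|+|Z'|.$$
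Clipping cannot increase the error. Summing second moments over the $4N$ rows gives $\mathbb E\|P-\widehat P\|=O(N^{3/2}L\,2^{-j})$.

Relative to $\underline g$ per round, any initial segment of epoch $j$ therefore loses at most
$$N4^j+B\big(1+8^j\,\mathbb E\|P-\widehat P\|\big)=O(BN^{3/2}L\,4^j).$$
Every epoch begun before round $T$ has $8^{j-1}\le T$. Sum over these epochs and apply Lemmas A.4 and A.1(ii) to obtain the first bound. The first $4^N$ rounds lose at most $N4^N$, so the same lemmas give the second. □

**Proof of Theorem 5.4.** The running time follows from Sections 3.3 and 4 and the description of the optimistic phase. Theorem 5.3 and Lemma A.5 give part (b), together with
$$\mathcal R_T\le T\left(1-\frac1{2+\kappa-\eta}\right)G+KT^{2/3},\qquad K=O(N^{5/2}L^3).$$
We have $1/(2+\kappa-\eta)-1/(2+\kappa)\ge\eta/9$. Put $s:=\eta G/9+\varepsilon\ge\eta(G+\varepsilon)/9$. The inequality $KT^{2/3}\le sT+K^3/s^2$ now gives part (a). □

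### A.4 Sampled Continuations

Set $H:=\lceil6L/\varepsilon\rceil$ and $M:=\lceil(24HL/\varepsilon)^2\rceil$. Draw independent uniform vectors $U^1,\dots,U^M\in[0,1]^N$. In the *sampled MDP*, the successor of $(\mathbf s,A)$ is chosen uniformly from the $M$ states
$$F^j(\mathbf s,A):=\Big(\mathbb 1\big\{U_i^j\le\widehat P_i(1\mid s_i,\mathbb 1\{i\in A\})\big\}\Big)_{i\le N}.$$
Let $\widehat Q_h$ and $Q_h$ be the optimal $h$-round action values in the sampled and true MDPs.

**Lemma A.6 (Uniform accuracy).** *If $\|P-\widehat P\|\le\delta$, then*
$$\mathbb E\max_{h\le H}\|\widehat Q_h-Q_h\|_\infty\le HNL\big(\delta+2/\sqrt M\big).$$

*Proof.* Fix $h,\mathbf s,A$. Changing one of the $MN$ uniform variables changes $M^{-1}\sum_jV_{h-1}(F^j(\mathbf s,A))$ by at most $L/M$. By the bounded-differences inequality, this average is sub-Gaussian with variance proxy $NL^2/(4M)$. Its largest absolute deviation over at most $4^N$ pairs has expectation at most
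$$L\sqrt{N\log(2\cdot4^N)/(2M)}\le2NL/\sqrt M.$$
By Lemma A.1(iii), its mean is within $NL\delta$ of the true continuation value. Bellman operators are nonexpansive in the supremum norm, so these errors add over the $H$ levels. □

**Lemma A.7 (Optimizing the tree).** *For the matroids of Theorem 6.1, given $\mathbf s$ and $h\le H$, one can find $A\in\mathcal I$ in polynomial time such that*
$$\widehat Q_h(\mathbf s,A)\ge\max_{A'\in\mathcal I}\widehat Q_h(\mathbf s,A')-\varepsilon N/6.$$

*Proof.* The scenario tree has $k\le M^H$ decision nodes, a number independent of $N$. A policy assigns arm $i$ a label $\mathbf a_i\in\{0,1\}^k$ listing its actions at these nodes. That label determines all of the arm's states in the tree. The policy's value is therefore $\sum_i\varphi_i(\mathbf a_i)$, for computable functions $\varphi_i$ with values in $[0,H]$.

The only constraint is that the active set at each node is independent. It suffices to solve this labeling problem within $\varepsilon N/6$ and return the root action.

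*Laminar matroids.* Process the laminar tree from its leaves. For each set and each vector in $\{0,\dots,N\}^k$, store the best value with those activation counts. Merge children one at a time, and discard vectors that violate the set's capacity. This solves the problem exactly in time $(N+1)^{O(k)}$.

*Excluded minors.* We follow the separator method of Lipton & Tarjan (1980), using this theorem of Alon et al. (1990). In a vertex-weighted $n$-vertex graph with no $K_\ell$ minor, one can find in polynomial time at most $\ell^{3/2}\sqrt n$ vertices whose removal leaves components of at most two thirds of the total weight.

Given $m\ge2$ edges, subdivide each once and put unit weight on the new vertices. The resulting graph has at most $3m$ vertices and no $K_\ell$ minor. Apply the theorem. Group the original edges by the component containing their subdivision vertex, and make each edge whose subdivision vertex was removed a singleton group.

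Each group has at most $2m/3$ edges, so the groups can be divided into two sides of at most $2m/3$ edges each. A vertex shared by the sides is either in the separator or an endpoint of an edge whose subdivision vertex is in it. The sides thus share $O_\ell(\sqrt m)$ vertices.

Recurse until every piece has at most $b$ edges. At each split, charge $O_\ell(m^{-1/2})$ to each edge. Sizes decrease geometrically, so the number of shared vertices summed over all splits is $z=O_\ell(N/\sqrt b)$.

Solve the labeling problem on each piece by enumeration. The sum of these optima is at least the global optimum. Identifying two vertices raises the nullity of an edge set by at most one. Hence, at each decision node, deleting at most $z$ edges makes the union of the pieces' forests a forest. Set the entire label of every deleted edge to zero. This restores feasibility and loses at most $Hkz$, which is at most $\varepsilon N/6$ for a sufficiently large constant $b$. □

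**Proof of Theorem 6.1.** The planner divides time into blocks of $H$ rounds. With $h$ rounds left in a block, it applies Lemma A.7 at the observed state. The selected action satisfies
$$V_h(\mathbf s)-Q_h(\mathbf s,A)\le2\|\widehat Q_h-Q_h\|_\infty+\varepsilon N/6.$$
The expected reward of a block starting at $\mathbf s$ equals $V_H(\mathbf s)$ minus the expected sum of these gaps. By Lemmas A.1(ii) and A.6, its loss per round relative to $g^\star$ is at most
$$\frac{NL}{H}+2HNL\left(\delta+\frac2{\sqrt M}\right)+\frac{\varepsilon N}6\le\frac{\varepsilon N}2+2HNL\delta.$$
An incomplete block loses at most $NH$. Apply Lemma A.5 with $\underline g=g^\star-\varepsilon N/2$ and $B=2HNL$. Absorb the $T^{2/3}$ term into the remaining $\varepsilon NT/2$, as in the proof of Theorem 5.4. □

### A.5 Hardness Reduction

We use the following consequence of the APX-completeness of independent set in graphs of maximum degree three (Alimonti & Kann, 2000). For some $\xi>0$, it is NP-hard to estimate the independence number $\iota(\Gamma)$ of such an $n$-vertex graph within $\xi n$.

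**Proof of Theorem 6.2.** Fix a positive rational $p<\min\{1/2,\xi/11\}$, and set $\eta_0=\varepsilon_0=p^2$.

Let $\Gamma$ have edge set $F$. Add a new vertex and join it to each original vertex by a *spoke*. The arms are the $N=n+|F|\le5n/2$ edges of this graph, under its graphic matroid.

- An original edge has reward $sa$. Its next state is 1 with probability $p$, regardless of state and action.
- A spoke has reward $sa+(1-p)(1-s)$. Its next state equals its action with probability $1-p^2$.

The model is $\eta_0$-positive and has $\kappa=0$. Define
$$v:=(1-p)n+p|F|+p\,\iota(\Gamma).$$

*Upper bound for every policy.* In a round $t\ge1$, let $U$ be the spokes in state 1, identified with their original vertices. Let $Y$ be the original edges in state 1. Then $Y$ is a $p$-random subset of $F$, independent of $U$.

Write $F(U)$ for the edges with both ends in $U$. They are spanned by the spokes in $U$, so the reward is at most
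$$r(U\cup Y)+(1-p)(n-|U|)\le|U|+|Y\setminus F(U)|+(1-p)(n-|U|).$$
Given $U$, the expectation of the right side is $(1-p)n+p|F|+p(|U|-|F(U)|)$. Deleting one endpoint of each edge in $F(U)$ leaves an independent vertex set. Thus $|U|-|F(U)|\le\iota(\Gamma)$, and the expected reward is at most $v$.

*A nearly matching policy.* Always activate the spokes of a fixed maximum independent set. Also activate every edge of $Y$ that is adjacent to no other edge of $Y$. The latter edges form a matching, and each has at most one endpoint with an active spoke. The active set is therefore a forest.

An original edge has at most four neighbors, so it earns reward with probability at least $p-4p^2$. Transition noise costs each spoke at most $p^2$. The expected reward in every round $t\ge1$ is thus at least $v-4p^2|F|-p^2n\ge v-7p^2n$.

*Reduction.* Run the assumed learner for $T$ rounds, where $T$ is a sufficiently large polynomial in $n$. By the two bounds above and $\varepsilon_0N\le\frac52p^2n$, its expected average reward is within $10p^2n$ of $v$.

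Polynomially many independent simulations estimate this expectation within $p^2n$, with probability at least $2/3$. This determines $v$ within $11p^2n$, and hence $\iota(\Gamma)$ within $11pn<\xi n$. Therefore $\mathrm{NP}\subseteq\mathrm{BPP}$. □
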